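# Unified Lower Bounds for Stochastic Gradient Methods: Variance Reduction Needs Warm-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for smooth convex finite sums that holds for every unbiased gradient estimator, whatever its sampling rule, memory or computation. It determines the optimal complexity of the framework analyzed by Khaled, Sebbouh, Loizou, Gower and Richtárik (2020). With minibatch size $b$ and non-increasing step sizes, the number of component gradients needed for accuracy $\epsilon$ is
$$\Theta\Big(n+\big(\sqrt{nLL_{\max}}+bL\big)\,\|x_0-x_*\|^2/\epsilon\Big).$$
The bound also shows that, in the worst case, SAGA with its standard step size is no faster than gradient descent, and the non-strongly convex version of Katyusha is no faster than accelerated gradient descent. The loss is caused by the steps taken during the first pass over the data. Letting the step size grow geometrically at the start replaces $\sqrt{nLL_{\max}}$ by $L_{\max}$, a gain of up to $\sqrt n$, at the price of logarithmically many passes. We also determine the optimal minibatch sizes from matching upper and lower bounds, with and without this warm-up.

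## 1 Introduction and Background

We study the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where the $f_i$ are convex and $L_{\max}$-smooth, $f$ is $L$-smooth, and $R$ is proper, closed and convex. Let $r$ bound the distance from $x_0$ to a minimizer. Many algorithms for (1) take the form
$$x_{k+1}=\operatorname{prox}_{\gamma_kR}(x_k-\gamma_kg_k), \tag{2}$$
where $g_k$ is an unbiased estimate of $\nabla f(x_k)$. Examples are SGD, SAGA [3], L-SVRG [4, 5] and DIANA [6].

**Unified upper bounds.** Building on [2], Khaled et al. [1] analyzed all these methods with one theorem, valid for non-increasing step sizes. They used it to ask which minibatch size is best for variance reduced methods. As in the strongly convex case [7], their answer minimizes an upper bound. This leaves open whether the bound describes the algorithms, and whether some other estimator would do better.

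**Variance reduction without strong convexity.** The known bounds in this setting are surprisingly weak. The original analysis of SAGA [3] gives $O(nLr^2/\epsilon)$ gradient evaluations, the same as gradient descent. Tuning the step size [8] or the minibatch size [1] reduces $n$ to $\sqrt n$. The bound for Katyusha$^{\rm ns}$ [9] is $O(n\sqrt{Lr^2/\epsilon})$, the same as for Nesterov's method.

**Methods with a special initial phase.** Better rates are known for algorithms that treat the first passes differently. SVRG++ [10] doubles its epoch length and needs $O(n\log(1/\epsilon)+L_{\max}r^2/\epsilon)$ gradients. VRADA [11] and RECAPP [12] need $O(n\log\log n+\sqrt{nL_{\max}r^2/\epsilon})$, and both use step sizes that increase over the first epochs. The idea of starting gently comes from these works. They do not show that it is necessary. A different case for warm-up, based on curvature that decreases with the loss, is made in [13].

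**Lower bounds.** The oracle lower bound $\Omega(n+\sqrt{nL_{\max}r^2/\epsilon})$ of [14] applies to accelerated methods too, so it cannot settle these questions. Arjevani and Shamir [15] showed that time-invariant step sizes force $\Omega(L/\epsilon)$ iterations on a single smooth function. We know of no earlier lower bound in which a power of $n$ multiplies $1/\epsilon$ on convex finite sums, even for SAGA alone.

## 2 Contributions

**One lower bound for all unbiased estimators.** Suppose that a method spends a fraction $\theta$ of its total step length before it has revisited half of the components. We show that its worst-case error is $\Omega(\theta\sqrt{LL_{\max}/n}\,r^2)$ (Theorem 3.3). There is no linear span assumption. The proof combines Halmos's uniqueness theorem for symmetric unbiased estimators [16] with a new hard instance. The instance is built from Huber functions, which are the standard worst case for gradient descent [17].

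**The optimal complexity with non-increasing step sizes.** We determine this complexity up to absolute constants, for all $n,b,L,L_{\max}$ and $\epsilon$ (Corollary 4.1). No unbiased estimator improves on SAGA.

**Tight rates for existing algorithms.** The weak bounds for SAGA and Katyusha$^{\rm ns}$ are their true worst-case rates, and DIANA suffers a similar loss. For SAGA, the $\sqrt n$ barrier holds with high probability even when the step sizes and the output are chosen with hindsight (Theorem 4.3).

**Warm-up and optimal minibatch sizes.** We extend the unified upper bound to increasing step sizes. This gives a polynomial speed-up without changing the estimators. The minibatch size for SAGA in [1], of order $\sqrt{nL_{\max}/L}$, is indeed optimal for the step size used there. With warm-up the optimal sizes are $b=O(L_{\max}/L)$, and the leading term of the complexity drops by a factor $\sqrt{nL/L_{\max}}$.

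## 3 Unified Lower Bound for Stochastic Gradient Methods

**Notation.** Let $[n]=\{1,\dots,n\}$ and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Throughout, $n\ge2$ and $L\le L_{\max}\le nL$. This is the full range of possible smoothness constants for convex components.

**Assumption 3.1.** Each $f_i$ is convex and $L_{\max}$-smooth, $f$ is $L$-smooth, and $F$ has a minimizer $x_*$ with $\|x_0-x_*\|\le r$.

For a method with output $\hat x$, let $\mathrm{Err}$ be the supremum of $\mathbb E f(\hat x)-f(x_*)$ over all problems with $R=0$ that satisfy Assumption 3.1. Our hard instances have dimension at most $n+2$.

**Assumption 3.2.** The method uses independent random seeds $\omega_{-1},\omega_0,\omega_1,\dots$ and works as follows.

1. It receives $f_i(x_0)$ and $\nabla f_i(x_0)$ for all $i$. The seed $\omega_{-1}$ alone determines *budgets* $b_0,b_1,\ldots\in\{0,\dots,n\}$.
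2. At iteration $k$ it first chooses a point $y_k$ and a weight $\eta_k\ge0$ from what it has seen. It then draws $\omega_k$ and adaptively *opens* at most $b_k$ new components. Opening $f_i$ reveals the whole function, permanently. Finally it computes $g_k$ as an arbitrary measurable function of what it has seen.
3. On every finite sum of convex $L_{\max}$-smooth functions, $\eta_k$ is bounded, $g_k$ is integrable, and $\mathbb E[g_k\mid\omega_{<k}]=\nabla f(y_k)$.
4. After $t\ge1$ iterations it returns $\hat x=x_0-\sum_{k<t}\eta_kg_k$.

We write $\Gamma_k=\eta_0+\dots+\eta_{k-1}$.

Consider (2) with $R=0$ and output $\sum_{l\le t}\mu_lx_l$, where the $\mu_l$ are fixed convex weights. This includes the last iterate and the usual averages. It has the form above with $y_k=x_k$ and
$$\eta_k=\gamma_k\sum_{l>k}\mu_l. \tag{3}$$
If $(\gamma_k)$ is non-increasing, then so is $(\eta_k)$. Allowing other points $y_k$ lets us cover momentum methods as well.

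Our main result is the following.

**Theorem 3.3.** Let Assumption 3.2 hold, and let $m\in\{0,\dots,t\}$ satisfy $\mathbb P(b_0+\dots+b_{m-1}\le n/2)\ge1/2$.

(a) If the weights $\eta_k$ are deterministic, then
$$\mathrm{Err}\ \ge\ \frac{r^2}{32\,(\Gamma_t+1/L)}\left(1+\frac{LL_{\max}\,\Gamma_m^2}{32\,n}\right).$$

(b) If the weights are adaptive and always satisfy $\Gamma_m\ge\theta\,\Gamma_t$ for some $\theta\in(0,1]$, then
$$\mathrm{Err}\ \ge\ \frac{\theta}{128}\sqrt{\frac{LL_{\max}}n}\;r^2.$$

The proof is in Appendices A and B. In the hard instance, each component initially pushes a coordinate of its own, and the push vanishes near the solution. Until that component is opened, unbiasedness forces the method to keep applying the push on average. So half of the coordinates overshoot into an almost flat region. Returning from there is slow, even once the gradients are known exactly.

Part (a) shows that the ideal rate $O(r^2/\Gamma_t)$ requires $\Gamma_m=O(\sqrt{n/(LL_{\max})})$, as soon as $\Gamma_t\ge1/L$. For $L=L_{\max}$ and one component per iteration, the first steps must therefore have average size $O(1/(L\sqrt n))$. This is the size used in [11, 12]. The alternative is to make $m$ small by doing extra work early, as SVRG++ does. The theorem does not cover biased estimators, which can hide a warm-up inside $g_k$, or methods that add a projection onto a ball of known radius.

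## 4 The Main Corollaries

We say that a method has *cost $b$*, with $1\le b\le n$, if $\mathbb E[b_0+\dots+b_{k-1}]\le bk$ for all $k$. Its total complexity is $K=n+bt$. For example, $b$-SAGA has cost $b$. It starts from $J_0^i=\nabla f_i(x_0)$, samples a uniform set $B_k$ of $b$ indices, uses
$$g_k=\frac1n\sum_{i=1}^nJ_k^i+\frac1b\sum_{i\in B_k}\big(\nabla f_i(x_k)-J_k^i\big),$$
and overwrites $J^i$ by $\nabla f_i(x_k)$ for $i\in B_k$. The method $b$-L-SVRG with refresh probability $p$ has cost at most $b+pn$, with its refresh coins included in $\omega_{-1}$. The proofs for this section are in Appendix C.

**Corollary 4.1.** Consider any method satisfying Assumption 3.2 with cost $b$, with $y_0=x_0$, and with non-increasing, possibly adaptive, weights. Then
$$\mathrm{Err}\ \ge\ \frac{\max\{\sqrt{nLL_{\max}},\,bL\}\;r^2}{1024\,K}.$$
The least total complexity with which such a method can guarantee $\mathrm{Err}\le\epsilon$ is
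$$\Theta\left(n+\big(\sqrt{nLL_{\max}}+bL\big)\frac{r^2}{\epsilon}\right),$$
and $b$-SAGA attains it with a constant step size.

### 4.1 The worst case of SAGA

**Corollary 4.2.** Run $b$-SAGA with a constant step size $\gamma\le1/L$ for $t\ge n/b+1/(\gamma L)$ iterations. Return $x_t$ or the average of $x_0,\dots,x_{t-1}$. Then
$$\mathrm{Err}=\Omega\left(\Big(\frac1\gamma+\frac{\gamma\,nLL_{\max}}{b^2}\Big)\frac{r^2}t\right).$$

For the average, this matches [1, Proposition 5.1 and Lemma 5.3] over the whole range of step sizes allowed there. For $b=1$ and the standard step size $1/(3L_{\max})$, the error is $\Omega(nLr^2/t)$. Gradient descent achieves this with the same number of component gradients.

The next result shows that the slowdown is not caused by rare events. It also covers scalar step sizes that depend on the current gradient, such as AdaGrad-Norm, and backtracking rules that never increase the step size.

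**Theorem 4.3.** Let $b\le n/2$ and $t\ge1$. There is a problem with $R=0$ satisfying Assumption 3.1 on which the following holds with probability at least $1-128/n$ over the minibatches of $b$-SAGA. Simultaneously for all sequences $\gamma_0\ge\gamma_1\ge\dots\ge0$ and all $\hat x\in\operatorname{conv}\{x_0,\dots,x_t\}$,
$$f(\hat x)-f(x_*)\ \ge\ \frac{\sqrt{nLL_{\max}}\;r^2}{1024\,(n+bt)}.$$

### 4.2 Accelerated methods

Nesterov's acceleration uses weights that grow linearly. For finite sums, this growth is too slow to reach the optimal dependence on $n$.

**Corollary 4.4.**

(i) Let a method satisfy Assumption 3.2 with cost $b\le n/4$ and with $\eta_k/(k+1)$ non-increasing. Then $\mathrm{Err}\le\epsilon$ requires $K=\Omega\big(n^{3/4}(LL_{\max})^{1/4}r/\sqrt\epsilon\big)$.

(ii) After $S\ge1$ epochs, Katyusha$^{\rm ns}$ [9] has $\mathrm{Err}=\Omega(Lr^2/S^2)$.

### 4.3 The worst case of DIANA

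DIANA with exact local gradients and compression parameter $w\ge1$ starts from $h_i^0=\nabla f_i(x_0)$ and uses
$$\Delta_i^k=Q_i^k\big(\nabla f_i(x_k)-h_i^k\big),\qquad g_k=\frac1n\sum_i(h_i^k+\Delta_i^k),\qquad h_i^{k+1}=h_i^k+\frac{\Delta_i^k}{1+w}.$$
Let the $Q_i^k$ be independent sparsifiers. Each keeps every coordinate independently with probability $1/(1+w)$ and multiplies the kept coordinates by $1+w$.

**Corollary 4.5.** Let $L=L_{\max}$ and $\epsilon<Lr^2/(64\sqrt n)$. With any deterministic non-increasing step sizes and any fixed averaging weights, DIANA needs $\Omega\big((1+w/\sqrt n)Lr^2/\epsilon\big)$ rounds to guarantee $\mathrm{Err}\le\epsilon$.

## 5 Warm-up and Optimal Minibatch Sizes

We now show that a warm-up removes the loss. We work under the unified assumption of [1, 2], and write $\mathbb E_k$ for expectation given the past. The proofs are in Appendix D.

**Assumption 5.1.** We have $\mathbb E_kg_k=\nabla f(x_k)$. There are constants $A,B,C,D_1,D_2\ge0$ and $\rho\in(0,1]$, and adapted variables $\sigma_k^2\ge0$ with $\sigma_0$ deterministic, such that
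$$\mathbb E_k\|g_k-\nabla f(x_*)\|^2\le2AD_f(x_k,x_*)+B\sigma_k^2+D_1,$$
$$\mathbb E_k\sigma_{k+1}^2\le(1-\rho)\sigma_k^2+2CD_f(x_k,x_*)+D_2.$$

**Theorem 5.2.** Let Assumptions 3.1 and 5.1 hold. Set $M=B/\rho$ and let $\bar\gamma\le\min\{\frac1L,\frac1{16(A+MC)}\}$. Suppose that the step sizes are deterministic, with $0<\gamma_k\le\bar\gamma$ and $\gamma_{k+1}\le(1+\rho/4)\gamma_k$. Then the average $\bar x_t=\sum_{k<t}\gamma_kx_{k+1}/\sum_{k<t}\gamma_k$ of the iterates (2) satisfies
$$\mathbb EF(\bar x_t)-F(x_*)\le\frac{2r^2+4M\gamma_0^2\sigma_0^2+(2D_1+7MD_2)\sum_{k<t}\gamma_k^2}{\sum_{k<t}\gamma_k}.$$

The initial noise $\sigma_0^2$ is charged at the first step size, which no longer has to be the largest. Suppose that $D_1=D_2=0$ and $\sigma_0^2\le Gr^2$. Choose $\gamma_0\le\min\{\bar\gamma,1/(2\sqrt{MG})\}$ and
$$\gamma_k=\min\{\bar\gamma,\ \gamma_0(1+\rho/4)^k\}. \tag{4}$$
Since $\log(1+\rho/4)\ge\rho/5$, the expected error is at most $\epsilon$ once
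$$t\ \ge\ 1+\frac5\rho\log\frac{\bar\gamma}{\gamma_0}+\frac{3r^2}{\bar\gamma\epsilon}. \tag{5}$$
With the constant step size $\gamma_0$, the theorem asks for $t\ge3r^2/(\gamma_0\epsilon)$ instead. Neither schedule depends on $r$, $\epsilon$ or $t$.

**Corollary 5.3.** Let $R=0$. Accuracy $\epsilon$ is reached at the following costs, up to absolute constants.

| Method | Constant step size $\gamma_0$ | Warm-up (4) |
|---|---|---|
| $b$-SAGA, and $b$-L-SVRG with $p=b/n$ (expected gradients) | $n+(\sqrt{nLL_{\max}}+bL)\frac{r^2}\epsilon$ | $n\log\frac{2nL}{L_{\max}}+(L_{\max}+bL)\frac{r^2}\epsilon$ |
| DIANA with $L=L_{\max}$ (rounds) | $1+(1+\frac w{\sqrt n})\frac{Lr^2}\epsilon$ | $w\log n+(1+\frac wn)\frac{Lr^2}\epsilon$ |

For SAGA and L-SVRG one can take
$$\bar\gamma=\frac b{64(L_{\max}+bL)},\qquad\gamma_0=\min\Big\{\bar\gamma,\ \frac b{3\sqrt{nLL_{\max}}}\Big\}. \tag{6}$$

By Corollaries 4.1 and 4.5, the middle column is tight for small $\epsilon$. So the gap between the two columns is a gap between the algorithms themselves.

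### 5.1 Optimal length of the warm-up

For SAGA, the warm-up (4) with (6) takes $O(\log(2nL/L_{\max}))$ passes. A warm-up of smaller order cannot give the rate $O(r^2/(\bar\gamma t))$.

**Proposition 5.4.** Let $b\le\min\{n/2,L_{\max}/L\}$ and take $\bar\gamma$ from (6). Run $b$-SAGA with output $\bar x_t$ and any deterministic step sizes $\gamma_k\in(0,\bar\gamma]$ that equal $\bar\gamma$ for all $k\ge k_0$. Then
$$\liminf_{t\to\infty}\ \bar\gamma\,t\cdot\mathrm{Err}=\Omega\Big(4^{-k_0b/n}\,\frac{nL}{L_{\max}}\,r^2\Big).$$

### 5.2 Optimal minibatch size for SAGA

Recall from [1] the constants
$$\zeta(b)=\frac{n-b}{b(n-1)}L_{\max},\qquad \mathcal L(b)=\zeta(b)+\frac{n(b-1)}{b(n-1)}L.$$
Put $L_b=L_{\max}+bL$. From $L\le L_{\max}\le nL$ we get $\max\{L,L_{\max}/b\}\le\mathcal L(b)\le L_b/b$, and hence $\mathcal L(b)=\Theta(L_b/b)$.

**Proposition 5.5.** For all sufficiently small $\epsilon$, the worst-case total complexity of $b$-SAGA is $\Theta(\Phi(b)\,r^2/\epsilon)$, with $\Phi$ as follows.

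| Step sizes | $\Phi(b)$ | Order-optimal $b$ | Order of $\min_b\Phi(b)$ |
|---|---|---|---|
| $\gamma=\frac1{4(2\mathcal L(b)+\zeta(b))}$ with averaging, as in [1] | $L_b+\frac{nLL_{\max}}{L_b}$ | $\lceil\sqrt{nL_{\max}/L}\,\rceil$ | $\sqrt{nLL_{\max}}$ |
| best non-increasing | $\sqrt{nLL_{\max}}+bL$ | $O(\sqrt{nL_{\max}/L})$ | $\sqrt{nLL_{\max}}$ |
| best deterministic with $\gamma_k=O(1/\mathcal L(b))$ | $L_b$ | $O(L_{\max}/L)$ | $L_{\max}$ |

The first row proves that the bound minimized in [1] is tight for every $b$. The second shows that a smaller step size gives the same gain as minibatching. The third shows that warm-up beats both. We make no optimality claim for non-monotone schedules with steps much longer than $1/\mathcal L(b)$.

# Appendices

**Outline.** Appendix A builds the hard instance and turns an overshoot into an error bound. Appendix B shows that every unbiased estimator overshoots, which proves Theorem 3.3. Appendices C and D contain the proofs for Sections 4 and 5.

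## A The Hard Instance

### A.1 Construction

For $\nu\ge0$ and $\ell>0$, define the one-sided Huber function
$$h_{\nu,\ell}(\xi)=\max_{0\le z\le\nu}\Big\{z\xi-\frac{z^2}{2\ell}\Big\}.$$
It is convex, $\ell$-smooth and nonnegative, and it vanishes for $\xi\le0$. Its derivative is $\min\{\nu,\ell\xi_+\}$, and $h_{\nu,\ell}(\xi)\ge\nu\xi-\nu^2/(2\ell)$.

In this appendix we also allow $n=1$. Write $x=(u,s,v)\in\mathbb R\times\mathbb R\times\mathbb R^n$ and take $x_0=0$. We write $\partial_j$ for the derivative in $v_j$, and $g^{(j)}$ for the $v_j$-coordinate of a vector $g$. Set
$$a=\sqrt{L/L_{\max}},\qquad\kappa=\tfrac18\sqrt{LL_{\max}}\;r.$$
For parameters $\beta,\nu\ge0$ and $j\in[n]$, define
$$P(x)=h_{\beta,L/2}\Big(\frac r2-s\Big)+\sum_{l=1}^nh_{\nu,L/2}(v_l),$$
$$\psi_j(x)=h_{\kappa,L_{\max}/4}\Big(a\Big(\frac r2-u\Big)-v_j\Big)+P(x),$$
$$\varphi_j(x)=\psi_j(x)+\kappa\Big(v_j-\frac1n\sum_{l=1}^nv_l\Big).$$
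The linear terms sum to zero, so $f:=\frac1n\sum_j\varphi_j=\frac1n\sum_j\psi_j$. Their purpose is to make the components look identical at $x_0$.

**Lemma A.1.** The functions $\varphi_1,\dots,\varphi_n$ satisfy Assumption 3.1 with $R=0$, and $\min f=0$. Moreover:

1. All the $\varphi_j$ have the same value and the same gradient at $0$, and $\partial_l\varphi_j(0)=-\kappa/n$ for all $l,j$.
2. For $i\ne j$ and all $x$, we have $\partial_j\varphi_i(x)=h'_{\nu,L/2}(v_j)-\kappa/n$.
3. Everywhere, $\partial_jf\le\nu$ and $\partial_sf\ge-\beta$. The same bounds hold for each $\psi_i$.
4. For every $U\subseteq[n]$,
$$f(x)\ge\beta\Big(\frac r2-s\Big)+\nu\sum_{j\in U}v_j-\frac{\beta^2+|U|\nu^2}L. \tag{7}$$

*Proof.* Each $\varphi_j$ is convex, with smoothness constant at most $\frac{L_{\max}}4(1+a^2)+\frac L2\le L_{\max}$. The vectors $(a,0,e_j)$ have Gram matrix $a^2\mathbf 1\mathbf 1^\top+I$, whose norm is $na^2+1$. So the smoothness constant of $f$ is at most $\frac{L_{\max}}4(a^2+\frac1n)+\frac L2\le L$. We have $f\ge0$, and $f$ vanishes at $(r/2,r/2,0)$, whose norm is less than $r$.

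Item 1 follows from $h'_{\kappa,L_{\max}/4}(ar/2)=\kappa$. Items 2 and 3 follow by differentiating. Item 4 follows from $f\ge P$ and the lower bounds on $h$. ∎

### A.2 The cost of an overshoot

**Lemma A.2.** Let $(\mathcal F_k)$ be a filtration, and let $\hat x=-\sum_{k<t}\eta_kg_k$. Assume that $\eta_k\ge0$ is bounded and $\mathcal F_k$-measurable, and that $\mathbb E[g_k\mid\mathcal F_k]=\nabla f(y_k)$. Let $m\le t$, and let $U\subseteq[n]$ be $\mathcal F_m$-measurable. Assume that either $|U|=qn$ always, or the $\eta_k$ are deterministic and $\mathbb E|U|=qn$, where $q>0$ is fixed. Suppose that, for every choice of $\beta$ and $\nu$,
$$\mathbb E\Big[\eta_k\sum_{j\in U}g_k^{(j)}\Big]\le qn\Big(\nu-\frac\kappa n\Big)\mathbb E\eta_k\qquad\text{for all }k<m. \tag{8}$$

(a) If the $\eta_k$ are deterministic, then for suitable $\beta,\nu$,
$$\mathbb Ef(\hat x)\ge\frac{r^2}{16(\Gamma_t+1/L)}\Big(1+\frac{q\,LL_{\max}\Gamma_m^2}{16n}\Big).$$

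(b) If $q\ge1/2$ and always $\Gamma_m\ge\theta\Gamma_t$, with $\theta\in(0,1]$, then for suitable $\beta,\nu$,
$$\mathbb Ef(\hat x)\ge\frac\theta{64}\sqrt{\frac{LL_{\max}}n}\,r^2.$$

The choice of $\beta,\nu$ depends on the method only through $q,\Gamma_m,\Gamma_t$ in (a), and through $q,\theta$ in (b).

*Proof.* Write $\hat x=(\hat u,\hat s,\hat v)$. Unbiasedness and Lemma A.1(3) give $\mathbb E\hat s\le\beta\,\mathbb E\Gamma_t$. For $k\ge m$, both $U$ and $\eta_k$ are $\mathcal F_k$-measurable. The same two facts then bound the left side of (8) by $qn\nu\,\mathbb E\eta_k$. Summing over all $k<t$,
$$\mathbb E\sum_{j\in U}\hat v_j\ge q\kappa\,\mathbb E\Gamma_m-qn\nu\,\mathbb E\Gamma_t.$$
Put $\alpha=\nu\sqrt{qn}$ and $\lambda=\kappa\sqrt{q/n}$. Then (7) gives
$$\mathbb Ef(\hat x)\ge\frac{\beta r}2+\alpha\lambda\,\mathbb E\Gamma_m-(\alpha^2+\beta^2)\Big(\mathbb E\Gamma_t+\frac1L\Big). \tag{9}$$

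For (a), maximize (9) over $\alpha,\beta\ge0$. The maximum is $(r^2/16+\lambda^2\Gamma_m^2/4)/(\Gamma_t+1/L)$, and $\lambda^2=qLL_{\max}r^2/(64n)$.

For (b), take $\alpha=\beta=\theta\lambda/2$. Then $\alpha\lambda\Gamma_m\ge(\alpha^2+\beta^2)\Gamma_t$. Also $\beta\le Lr/16$, because $L_{\max}\le nL$. So (9) is at least
$$\frac{\beta r}2-\frac{2\beta^2}L\ \ge\ \frac{3\beta r}8=\frac{3\theta}{128}\sqrt{\frac{qLL_{\max}}n}\,r^2,$$
and $3\sqrt q\ge2$. ∎

## B Proofs for Section 3

We need the following form of Halmos's theorem [16].

**Lemma B.1.** Let $Z$ be a finite nonempty set, $b\ge0$, and $H:Z^b\to\mathbb R$. Suppose that $\mathbb EH(z_1,\dots,z_b)=0$ whenever the $z_l$ are i.i.d., whatever their distribution on $Z$. Then, for every $b$-element set $S\subseteq Z$, the sum of $H$ over all orderings of $S$ is zero.

*Proof.* The polynomial $\sum_zH(z)\,p_{z_1}\cdots p_{z_b}$ in the variables $(p_i)_{i\in Z}$ is homogeneous and vanishes on the simplex. It therefore vanishes on the positive orthant, so all its coefficients are zero. The sum in question is the coefficient of $\prod_{i\in S}p_i$. ∎

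### B.1 Proof of Theorem 3.3

**Step 1: fixing the budgets.** Condition on a value of $\omega_{-1}$ for which $b_0+\dots+b_{m-1}\le n/2$. We will apply Lemma A.2 with $qn=\lceil n/2\rceil$. The resulting $\beta,\nu$ do not depend on $\omega_{-1}$. Since $f\ge0$, removing the conditioning loses at most a factor of two, which gives the stated constants. If $m=0$, condition (8) is empty and any fixed set $U$ of this size will do. So let $m\ge1$.

Increase $b_{m-1}$ until $b_0+\dots+b_{m-1}=\lfloor n/2\rfloor$. We may assume that exactly $b_k$ new components are opened at each iteration $k<m$. To arrange this, open additional components at the end of the iteration, lowest indices first, and ignore them until the original method asks for them. This changes none of $y_k,\eta_k,g_k$.

**Step 2: the random instance.** Say that $f_i$ has *type* $j$ if $f_i=\varphi_j$. There are $n^n$ assignments of types to indices, repetitions included. By Lemma A.1(1), they all give the same initial information. Each is a finite sum of convex $L_{\max}$-smooth functions, so the method is unbiased on each. As there are finitely many, we may discard a null set of $\omega_{<k}$ and assume that integrability and unbiasedness over $\omega_k$ hold for all of them at once.

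Run the method on $f_i=\varphi_{\pi(i)}$, where $\pi$ is a uniformly random permutation independent of the seeds. The average of the components is $f$ for every $\pi$. Let $\mathcal F_k$ be generated by $\pi$ and $\omega_{<k}$, so that $\mathbb E[g_k\mid\mathcal F_k]=\nabla f(y_k)$. Let $U$ be the set of types not seen in the first $m$ iterations. It is $\mathcal F_m$-measurable and has $\lceil n/2\rceil$ elements.

For fixed seeds, the next index to be opened is determined by the types seen so far, and its type is uniform among the unseen ones. Hence the list of the first $\lfloor n/2\rfloor$ types, in order of opening, is a uniform sequence of distinct types. It is independent of the seeds.

**Step 3: unbiasedness forces an overshoot.** Fix $k<m$, the seeds $\omega_{<k}$, and the list $T$ of types seen before iteration $k$. These determine $y_k$, $\eta_k$ and the opened indices. Fix a type $j\notin T$, and set
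$$c=h'_{\nu,L/2}\big(y_k^{(j)}\big)-\frac\kappa n\ \le\ \nu-\frac\kappa n.$$

The vector $g_k$ is now a function of $\omega_k$ and of the tuple $z\in[n]^{b_k}$ of types opened at iteration $k$. It is the same function for every assignment consistent with the history. Define
$$H(z)=\mathbb E_{\omega_k}\big[g_k^{(j)}(\omega_k,z)\big]-c.$$
This is finite, because for each $\omega_k$ the integrand equals $g_k^{(j)}$ on one of the finitely many assignments.

Let $p$ be any distribution on $Z=[n]\setminus\{j\}$. Keep the types of the opened indices, and give the unopened indices i.i.d. types from $p$. Every assignment obtained this way produces the same history and contains no component of type $j$. By Lemma A.1(2), the $v_j$-derivative of its average at $y_k$ equals $c$. So $g_k^{(j)}$ has mean $c$ on each of these assignments. The tuple $z$ is then i.i.d. from $p$ and independent of $\omega_k$, and therefore $\mathbb EH(z)=0$. By Lemma B.1, $H$ sums to zero over the orderings of every $b_k$-element subset of $Z$.

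Now return to the random permutation. Condition on $\omega_{<k}$, on $T$, and on the event $j\in U$. By Step 2, $z$ is uniform over the tuples of distinct elements of $Z\setminus T$, and is independent of $\omega_k$. Thus
$$\mathbb E\big[g_k^{(j)}\mid\omega_{<k},\,T,\,j\in U\big]=c\le\nu-\frac\kappa n.$$
Multiply by $\eta_k\mathbf 1\{j\in U\}$, take expectations, and sum over $j$. Since $|U|=qn$, this gives (8).

Lemma A.2 and Step 1 now bound the error averaged over $\pi$. At least one permutation has an error as large as this average. ∎

## C Proofs for Section 4

We repeatedly use that non-increasing weights satisfy $\Gamma_m\ge(m/t)\Gamma_t$ for $m\le t$.

### C.1 Proof of Corollary 4.1

First apply the construction of Appendix A with $(n,L_{\max})$ replaced by $(1,L)$, and let all $n$ components equal the resulting function. Since $y_0=0$, unbiasedness gives (8) for this construction with $m=1$, $U=\{1\}$ and $q=1$. Lemma A.2(b) with $\theta=1/t$ yields
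$$\mathrm{Err}\ge\frac{Lr^2}{64\,t}. \tag{10}$$
This is at least $bLr^2/(64K)$. If $b>n/4$, then $bL\ge\sqrt{nLL_{\max}}/4$ and the claim follows.

If $b\le n/4$, take $m=\min\{t,\lfloor n/(4b)\rfloor\}$. By Markov's inequality, this $m$ is admissible in Theorem 3.3. Moreover $m/t\ge\min\{1,n/(8bt)\}\ge n/(8K)$. Part (b) of the theorem gives $\mathrm{Err}\ge\sqrt{nLL_{\max}}\,r^2/(1024K)$.

Finally, $K\ge n$ by definition. The matching upper bound is in Corollary 5.3. ∎

### C.2 Proof of Corollary 4.2

Take $m=\lfloor n/(2b)\rfloor$, so that $m\le t/2$. By (3), both outputs have $\Gamma_m\ge\gamma m/2$ and $\Gamma_t+1/L\le2\gamma t$. If $b\le n/2$, then $m\ge n/(4b)$, and Theorem 3.3(a) gives the claim. If $b>n/2$, the theorem gives $\Omega(r^2/(\gamma t))$. This suffices, since then $\gamma nLL_{\max}/b^2\le4\gamma L^2\le4/\gamma$. ∎

### C.3 Proof of Theorem 4.3

Take $f_i=\psi_i$. These functions differ from the $\varphi_i$ by linear terms with zero sum, so they satisfy Assumption 3.1. Choose
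$$\theta=\frac n{n+bt},\qquad\nu=\frac{\theta\kappa}{8n},\qquad\beta=\frac{\nu\sqrt n}6=\frac{\theta r}{384}\sqrt{\frac{LL_{\max}}n}\le\frac{Lr}{384}.$$

**Many indices are sampled late.** Let $\tau_i$ be the first iteration with $i\in B_{\tau_i}$, continuing the sampling beyond $t$ if needed. Put $m=\lceil2n/b\rceil$ and $U=\{j:\tau_j\ge m\}$. Since $1-\xi\ge4^{-\xi}$ on $[0,1/2]$, we have $\mathbb P(j\in U)=(1-b/n)^m\ge1/32$. For $i\ne j$,
$$\mathbb P(i,j\in U)=\Big(\frac{(n-b)(n-b-1)}{n(n-1)}\Big)^m\le\mathbb P(j\in U)^2.$$
So $\operatorname{Var}|U|\le\mathbb E|U|$. By Chebyshev's inequality, $|U|\ge n/64$ with probability at least $1-128/n$. The rest of the proof is deterministic on this event.

**Stored gradients have nonnegative weights.** Fix any non-increasing step sizes and any $k\le t$, and put $S_k=\sum_{l<k}\gamma_l$. Collecting the uses of each stored gradient gives
$$x_k=-\sum_ic_i\nabla\psi_i(0)-\sum_{l<k}\sum_{i\in B_l}c_{i,l}\nabla\psi_i(x_l),$$
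where the initial table entries have weights
$$c_i=\frac{S_{\min\{k,\tau_i+1\}}}n-\mathbf 1\{\tau_i<k\}\frac{\gamma_{\tau_i}}b.$$

A gradient computed at iteration $l$ enters with weight $\gamma_l/b$. It collects nonnegative weights while it stays in the table. It is subtracted at most once, with weight $\gamma_{l'}/b$ for some $l'>l$. Since $\gamma_{l'}\le\gamma_l$, we get $c_{i,l}\ge0$.

The coefficients in each $g_l$ sum to one, so all the weights together sum to $S_k$. At most $b$ indices share a value of $\tau_i$, so $\sum_ic_i\ge-S_k$. Hence $\sum_{i,l}c_{i,l}\le2S_k$.

We have $\partial_s\psi_i(0)=-\beta$, because $\beta\le Lr/4$, and $\partial_j\psi_i(0)=-\kappa\mathbf 1\{i=j\}$. With Lemma A.1(3), the coordinates of $x_k$ therefore satisfy
$$s_k\le\beta S_k,\qquad v_{k,j}\ge\kappa c_j-2\nu S_k.$$

**Late coordinates overshoot.** Let $j\in U$. If $k\le\tau_j$, then $c_j=S_k/n$. Otherwise
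$$\gamma_{\tau_j}\le\frac{S_{\tau_j+1}}{\tau_j+1}\le\frac{bS_{\tau_j+1}}{2n},$$
so $c_j\ge S_m/(2n)\ge(m/t)S_k/(2n)$. In both cases $c_j\ge\theta S_k/(2n)$, and hence $v_{k,j}\ge2\nu S_k$.

Let $\hat x=\sum_k\mu_kx_k$ be any convex combination, and put $\hat S=\sum_k\mu_kS_k$. By (7) and $n\nu^2=36\beta^2$,
$$f(\hat x)\ge\frac{\beta r}2+\big(2|U|\nu^2-\beta^2\big)\hat S-\frac{37\beta^2}L\ge\beta r\Big(\frac12-\frac{37}{384}\Big)\ge\frac{3\beta r}8.$$
The last quantity equals $\sqrt{nLL_{\max}}\,r^2/(1024(n+bt))$. ∎

### C.4 Proof of Corollary 4.4

(i) Take $m=\min\{t,\lfloor n/(4b)\rfloor\}$. The monotonicity of $\eta_k/(k+1)$ gives
$$\Gamma_m\ge\frac{m(m+1)}{t(t+1)}\Gamma_t\ge\Big(\frac n{8K}\Big)^2\Gamma_t.$$
Apply Theorem 3.3(b) and solve for $K$.

(ii) For $R=0$, Katyusha$^{\rm ns}$ starts from $z_0=p_0=\tilde x_0=x_0$. Epoch $e=0,1,\dots$ uses $\tau_e=2/(e+4)$ and consists of $2n$ iterations
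$$y_k=\tau_ez_k+\tfrac12\tilde x_e+(\tfrac12-\tau_e)p_k,\qquad z_{k+1}=z_k-\frac{g_k}{3\tau_eL_{\max}},\qquad p_{k+1}=y_k+\tau_e(z_{k+1}-z_k).$$
Here $g_k=\nabla f_i(y_k)-\nabla f_i(\tilde x_e)+\nabla f(\tilde x_e)$ for a uniform index $i$. The next snapshot $\tilde x_{e+1}$ is the average of the points $p_{k+1}$ of the epoch. The output $\tilde x_S$ is thus a fixed convex combination of the $z_l$, and (3) applies to it. The value $m=\lfloor n/2\rfloor\ge n/3$ is admissible in Theorem 3.3.

In the first epoch, $p_k=(z_k+x_0)/2$. So both $\tilde x_1$ and $p_{2n}$ put weight at least $3/8$ on $\{z_l:l\ge m\}$. The output is a convex combination of these two points and of later $z_l$, so it has the same property. Consequently
$$\Gamma_m\ge\frac n3\cdot\frac2{3L_{\max}}\cdot\frac38=\frac n{12L_{\max}},\qquad\Gamma_t+\frac1L\le\frac{nS(S+7)}{6L_{\max}}+\frac n{L_{\max}}\le\frac{3nS^2}{L_{\max}}.$$
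Theorem 3.3(a) gives $\mathrm{Err}=\Omega(Lr^2/S^2)$. ∎

### C.5 Proof of Corollary 4.5

Take $f_i=\varphi_i$ and $m=\min\{t,\lfloor(1+w)/2\rfloor\}$. Let $U$ be the set of $j$ such that worker $j$ drops coordinate $v_j$ in each of the first $m$ rounds. Then $q=(1-\frac1{1+w})^m\ge1/2$.

Condition on $j\in U$, and let $k<m$. In coordinate $v_j$, worker $j$ contributes its initial value $-\kappa/n$ to the average defining $g_k$. The other workers compress independently of this event. By Lemma A.1(2), each of them contributes at most $\nu-\kappa/n$ in expectation. So (8) holds.

Lemma A.2(b) gives $\mathrm{Err}\ge\min\{1,\frac w{4t}\}\,Lr^2/(64\sqrt n)$. The bound (10) also holds, since its proof did not use the budgets. Together they give $t\ge\max\{1,\frac w{4\sqrt n}\}\,Lr^2/(64\epsilon)$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.2

We adapt the Lyapunov argument of [1, Appendix C]. Let $\delta_k=F(x_k)-F(x_*)$ and $d_k=D_f(x_k,x_*)$. Then $d_k\le\delta_k$, because $-\nabla f(x_*)\in\partial R(x_*)$. Also $d_0\le Lr^2/2$.

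Convexity, smoothness with $\gamma_k\le1/L$, and the optimality condition of the proximal step give
$$2\gamma_k\delta_{k+1}\le\|x_k-x_*\|^2-\|x_{k+1}-x_*\|^2+2\gamma_k\langle\nabla f(x_k)-g_k,\ x_{k+1}-x_*\rangle.$$
Under $\mathbb E_k$, we may replace $x_*$ in the inner product by $\operatorname{prox}_{\gamma_kR}(x_k-\gamma_k\nabla f(x_k))$. The proximal map is nonexpansive, so the last term has conditional mean at most
$$2\gamma_k^2\,\mathbb E_k\|g_k-\nabla f(x_k)\|^2\le2\gamma_k^2(2Ad_k+B\sigma_k^2+D_1).$$

Next, $(1+\rho/4)^2(1-\rho)\le1-\rho/2$ and $(1+\rho/4)^2\le25/16$. Hence
$$4M\gamma_{k+1}^2\,\mathbb E_k\sigma_{k+1}^2\le(4M-2B)\gamma_k^2\sigma_k^2+\tfrac{25}4M\gamma_k^2(2Cd_k+D_2).$$
Let $V_k=\|x_k-x_*\|^2+4M\gamma_k^2\sigma_k^2$. Adding the two bounds and using $\gamma_k(A+MC)\le1/16$,
$$\mathbb E_k[V_{k+1}+2\gamma_k\delta_{k+1}]\le V_k+\tfrac{25}{32}\gamma_kd_k+(2D_1+7MD_2)\gamma_k^2.$$

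The middle term on the right is at most $r^2/2$ for $k=0$. For $k\ge1$ it is at most $\gamma_{k-1}\delta_k$, since $\frac{25}{32}\cdot\frac54<1$. Taking expectations and summing,
$$\sum_{k<t}\gamma_k\,\mathbb E\delta_{k+1}\le V_0+\frac{r^2}2+(2D_1+7MD_2)\sum_{k<t}\gamma_k^2.$$
Jensen's inequality completes the proof. ∎

### D.2 Proof of Corollary 5.3

For $b$-SAGA, and for $b$-L-SVRG with $p=b/n$, Assumption 5.1 holds with
$$A=2\mathcal L(b),\quad B=2,\quad\rho=b/n,\quad C\le\rho\,\mathcal L(b),\quad D_1=D_2=0$$
by [1, Lemma 5.3 and Appendix B.3]. In both cases
$$\sigma_0^2\le\frac1{bn}\sum_i\|\nabla f_i(x_0)-\nabla f_i(x_*)\|^2\le\frac{2L_{\max}}bD_f(x_0,x_*)\le\frac{LL_{\max}}b\,r^2.$$
For SAGA, the first inequality follows from the definition of $\sigma_0^2$. For L-SVRG, $\sigma_0^2$ is the variance of the minibatch mean of the vectors $\nabla f_i(x_0)-\nabla f_i(x_*)$, and the inequality is the usual bound for sampling without replacement.

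Thus $A+MC\le4L_b/b$, and we may take $G=LL_{\max}/b$, so that $MG=2nLL_{\max}/b^2$. The choices (6) are therefore admissible, and $\bar\gamma/\gamma_0\le\sqrt{nL/L_{\max}}$. Each iteration uses $O(b)$ gradients in expectation. The warm-up bound follows from (5). The constant step size bound follows from $t=\lceil3r^2/(\gamma_0\epsilon)\rceil$ and $L_{\max}\le\sqrt{nLL_{\max}}$.

For DIANA with $L=L_{\max}$, [2] and [1, Lemma 4.5] give
$$A=\Big(1+\frac{2w}n\Big)L,\quad B=\frac{2w}n,\quad\rho=\frac1{1+w},\quad C=\rho L,\quad D_1=D_2=0,$$
with $\sigma_k^2=\frac1n\sum_i\|h_i^k-\nabla f_i(x_*)\|^2$. So $G=L^2$ and $2\sqrt{MG}\le4wL/\sqrt n$. Take $\bar\gamma=1/(16(1+4w/n)L)$ and $\gamma_0=\min\{\bar\gamma,\sqrt n/(4wL)\}$. Then $\bar\gamma/\gamma_0\le\sqrt n$, and both bounds follow as before. ∎

### D.3 Proof of Proposition 5.4

Take $f_i=\varphi_i$ and $m=k_0+\lceil n/b\rceil$. Let $U$ be the set of indices not sampled in the first $m$ iterations. Then $q=(1-b/n)^m\ge4^{-k_0b/n-2}$.

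Let $k<m$, and condition on the past and on $j\in U$. Then $B_k$ is a uniform $b$-element subset of $[n]\setminus\{j\}$. By Lemma A.1, the $v_j$-coordinate of $J_k^i$ is $\xi_i-\kappa/n$, with $\xi_i\ge0$ and $\xi_j=0$. For $i\ne j$, that of $\nabla f_i(x_k)$ is $\xi-\kappa/n$, with $\xi\le\nu$. So the conditional mean of $g_k^{(j)}$ is
$$\xi-\frac\kappa n-\Big(\frac1{n-1}-\frac1n\Big)\sum_{i\ne j}\xi_i\ \le\ \nu-\frac\kappa n.$$
Hence (8) holds.

By (3), $\Gamma_t\le\bar\gamma t$, and $\eta_k\to\gamma_k$ for each fixed $k$ as $t\to\infty$. Therefore $\lim_{t\to\infty}\Gamma_m\ge n\bar\gamma/b\ge n/(128L_{\max})$. Lemma A.2(a) gives the claim. ∎

### D.4 Proof of Proposition 5.5

In the first row, $\gamma=\Theta(b/L_b)$. The upper bound is [1, Corollary 5.4]. By Theorem 3.3(a) with $m=0$, a small enough $\epsilon$ forces $t\ge n/b+1/(\gamma L)$. Corollary 4.2 then gives the lower bound.

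The second row is Corollary 4.1.

In the third row, the upper bound is Corollary 5.3. For the lower bound, apply Theorem 3.3(a) with $m=0$ and $\Gamma_t=O(bt/L_b)$.

The last two columns follow by minimizing $\Phi$, using $L\le L_{\max}\le\sqrt{nLL_{\max}}$. ∎
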